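# Nonconvex Market Equilibrium Problems: A Simple Proof of the Critical Price Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider markets with finitely many price-taking players whose problems may be nonconvex and whose objectives are affine in the prices. Grübel et al. (2023) show that testing one critical price decides whether such a market has an equilibrium. Their theorem needs a global welfare optimum, a box enclosing its equilibrium prices, and an extremality condition on all players for each price that the box does not fix. We prove the theorem in a few lines from the definitions, without duality theory. The proof shows that two of its four cases cannot occur if an equilibrium exists. As a result, under the same assumptions, any point of the box can replace the critical price. We also reprove the version for energy networks with convex, differentiable producer and consumer problems. There, one first-order inequality replaces the KKT conditions and all case distinctions.

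*Key words and phrases.* Market equilibria, Nonconvexity, Critical price, Energy markets.

## 1. Introduction

A competitive equilibrium consists of prices and of individually optimal decisions that balance supply and demand. The classic existence theory, e.g., that of Arrow and Debreu (1954), rests on convexity. In power and gas markets, switching decisions and nonlinear flow laws destroy convexity, so existence has to be decided instance by instance.

The usual tool for this is duality. Bikhchandani and Mamer (1997) characterize existence for indivisible goods by linear programming. Harks (2020) shows for general separable problems that equilibria correspond to primal-dual solutions of the welfare problem with zero duality gap; see also Harwood et al. (2022). Hübner (2026) studies how often this gap vanishes.

Building on the result of Harks, Grübel et al. (2023, Theorem 3.5) reduce the question to a single test. They fix a welfare optimum and a box containing all prices that support it. If each coordinate satisfies one of four conditions (a)–(d), only one *critical price* has to be checked. Their proof, the only one we know of, has three stages:

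1. Equilibria are characterized by a zero duality gap.
2. From this, equilibrium prices are shown to support every welfare optimum.
3. Every deviation of every player is shown to be least attractive at the critical price.

Our first contribution is a simpler proof of this theorem under unchanged assumptions. We replace the first two stages by the remark that an inequality stays true when its smaller side is decreased. The third stage turns out to be unnecessary. Under (b) or (c), an equilibrium price could be pushed out of the box while remaining an equilibrium price, which is impossible. Under (a) or (d), the price is either fixed or irrelevant. Hence, either there is no equilibrium or the whole box consists of equilibrium prices. This conclusion is stronger than the original one.

Our second contribution concerns the energy market theorem of Grübel et al. (2023, Theorem 4.1), in which only the network operator may be nonconvex. Its original proof derives five types of price intervals from KKT conditions and then verifies, type by type, the assumptions of a variant of the general theorem. We observe instead that the critical price is a gradient and use one directional derivative.

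The tools are elementary and known. That equilibrium prices support every efficient allocation is classic; see, e.g., Gul and Stacchetti (1999). Moving a multiplier along a ray is the familiar reason why multiplier sets are unbounded when a constraint qualification fails; cf. Gauvin (1977). What we believe to be new is the resulting all-or-nothing form of the theorem, with its proof, and the direct treatment of the energy model. No proof below relies on a cited result.

Section 2 introduces the model, and Section 3 proves the theorem. Section 4 treats energy markets, and Section 5 concludes.

## 2. The Market Equilibrium Problem

Let $I$ be a finite set of players. Player $i$ has a nonempty strategy set $Y_i$ and arbitrary functions $c_i\colon Y_i\to\mathbb{R}$ and $h_i\colon Y_i\to\mathbb{R}^{n}$. A *best response* to a price vector $\pi\in\mathbb{R}^n$ is a global solution of

$$\min_{y_i}\quad f_i(y_i,\pi):=c_i(y_i)+\pi^\top h_i(y_i)\quad\text{s.t.}\quad y_i\in Y_i. \tag{1}$$

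We write

$$Y:=\prod_{i\in I}Y_i,\qquad c(y):=\sum_{i\in I}c_i(y_i),\qquad h(y):=\sum_{i\in I}h_i(y_i).$$

A pair $(z,\pi)\in Y\times\mathbb{R}^n$ is a *market equilibrium* if

$$z_i \text{ solves (1) for all } i\in I\qquad\text{and}\qquad h(z)=0. \tag{MEP}$$

The *welfare problem* is

$$\min_y\quad c(y)\quad\text{s.t.}\quad y\in Y,\quad h(y)=0. \tag{WFP}$$

The conditions (MEP) are equivalent to

$$h(z)=0\qquad\text{and}\qquad c(z)\le c(y)+\pi^\top h(y)\quad\text{for all } y\in Y. \tag{2}$$

Indeed, if $h(z)=0$, the inequality reads $\sum_i f_i(z_i,\pi)\le\sum_i f_i(y_i,\pi)$. It follows by adding the best-response inequalities, and it gives them back when $y$ differs from $z$ for one player only. This is the usual decomposition of a separable problem; cf. Lemma 2.2 in Harks (2020).

Now let $y^*$ be a global solution of (WFP). If $(z,\pi)$ satisfies (2), then so does $(y^*,\pi)$, because $h(y^*)=0$ and $c(y^*)\le c(z)$. Thus,

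$$(z,\pi)\text{ is a market equilibrium}\implies(y^*,\pi)\text{ is a market equilibrium}. \tag{3}$$

## 3. Existence of Equilibria

Let $y^*$ be a global solution of (WFP). Following Grübel et al. (2023), we consider a nonempty set $\Pi(y^*)$ of candidate prices and a box

$$B=\{p\in\mathbb{R}^n:\pi_k^-\le p_k\le\pi_k^+\text{ for all }k\}$$

with possibly infinite bounds such that

$$(y^*,\pi)\text{ is a market equilibrium}\implies\pi\in\Pi(y^*)\subseteq B. \tag{4}$$

The next statement is their Theorem 3.5, strengthened by the final sentence.

**Theorem 3.1.** *Let $y^*$ be a global solution of (WFP), and let $\Pi(y^*)\neq\emptyset$ and $B$ satisfy (4). Suppose that each $k\in\{1,\dots,n\}$ has at least one of the following properties:*

- (a) $\pi_k^-=\pi_k^+$;
- (b) $\pi_k^+<\infty$ *and* $(h_i(y_i^*))_k\le(h_i(y_i))_k$ *for all $i\in I$ and $y_i\in Y_i$;*
- (c) $\pi_k^->-\infty$ *and* $(h_i(y_i^*))_k\ge(h_i(y_i))_k$ *for all $i\in I$ and $y_i\in Y_i$;*
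- (d) $\pi_k^-=-\infty$, $\pi_k^+=\infty$, *and* $(h_i(y_i^*))_k=(h_i(y_i))_k$ *for all $i\in I$ and $y_i\in Y_i$.*

*Choose one such property for each $k$ and define the critical price $\hat\pi\in B$ by*

$$\hat\pi_k:=\begin{cases}\pi_k^+ & \text{in Cases (a) and (b)},\\ \pi_k^- & \text{in Case (c)},\\ 0 & \text{in Case (d)}.\end{cases}$$

*Then a market equilibrium exists if and only if $(y^*,\hat\pi)$ is one. Moreover, if a market equilibrium exists, then no $k$ satisfies (b) or (c), and $(y^*,p)$ is a market equilibrium for every $p\in B$.*

*Proof.* Since $\hat\pi\in B$, it suffices to prove the last sentence. Let $\pi$ be the price vector of some equilibrium. By (2) and (3),

$$c(y^*)\le c(y)+\pi^\top h(y)\quad\text{for all }y\in Y. \tag{5}$$

By (2) and (4), every price vector that satisfies (5) lies in $B$.

Suppose that $k$ satisfies (b). Summing over the players gives $(h(y))_k\ge(h(y^*))_k=0$ for all $y\in Y$. Raising $\pi_k$ above $\pi_k^+$ therefore preserves (5) but leaves $B$, a contradiction. Likewise, (c) gives $(h(y))_k\le0$ for all $y\in Y$, and lowering $\pi_k$ below $\pi_k^-$ yields a contradiction.

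Hence, every $k$ satisfies (a) or (d). Let $p\in B$ and $y\in Y$. In Case (a) we have $p_k=\pi_k$, and in Case (d) we have $(h(y))_k=0$. Thus $p^\top h(y)=\pi^\top h(y)$, so (5) holds with $p$ in place of $\pi$. By (2), $(y^*,p)$ is a market equilibrium. □

The correctness of the decision algorithm of Grübel et al. (2023, Theorem 3.9) follows at once.

**Corollary 3.2.** *If (WFP) has no solution, there is no market equilibrium. If it has a global solution $y^*$ and the assumptions of Theorem 3.1 hold, then $(y^*,\hat\pi)$ is a market equilibrium if each $y_i^*$ is a best response to $\hat\pi$, and there is no market equilibrium otherwise.*

*Proof.* Restricting (2) to those $y$ with $h(y)=0$ shows that every equilibrium allocation solves (WFP). This proves the first claim. The second is Theorem 3.1. □

Grübel et al. (2023, Corollary 3.7) also give a variant that exempts a set $C$ of players from (b)–(d). They assume that KKT conditions sufficient for optimality hold for these players at $\hat\pi$, so that these players already play best responses. For completeness, we include this variant. Its proof combines (3) with their sign argument.

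**Proposition 3.3.** *Let $C\subseteq I$, and let the assumptions of Theorem 3.1 hold with $I\setminus C$ in place of $I$ in (b)–(d). Define $\hat\pi$ as before, and suppose that $y_i^*$ is a best response to $\hat\pi$ for all $i\in C$. Then a market equilibrium exists if and only if $(y^*,\hat\pi)$ is one.*

*Proof.* Let $\pi$ be the price vector of some equilibrium. By (3) and (4), $(y^*,\pi)$ is an equilibrium and $\pi\in B$. For $i\notin C$ and $y_i\in Y_i$,

$$f_i(y_i,\hat\pi)-f_i(y_i^*,\hat\pi)=\big[f_i(y_i,\pi)-f_i(y_i^*,\pi)\big]+\sum_{k=1}^n(\hat\pi_k-\pi_k)\big(h_i(y_i)-h_i(y_i^*)\big)_k.$$

The bracket is nonnegative. Each summand has a zero factor in Cases (a) and (d), two nonnegative factors in Case (b), and two nonpositive factors in Case (c). So all players play best responses to $\hat\pi$. The converse is trivial. □

The last sentence of Theorem 3.1 does not carry over to this variant.

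**Example 3.4.** Let $f_1(y_1,\pi)=(1-\pi)y_1$ on $Y_1=[0,1]$ and $f_2(y_2,\pi)=\pi y_2$ on $Y_2=\{0,1\}$. The welfare optimum is $y^*=(0,0)$, and the equilibrium prices form the interval $[0,1]$. Proposition 3.3 applies in Case (b) with $C=\{1\}$, $\Pi(y^*)=B=(-\infty,1]$, and $\hat\pi=1$. The negative points of $B$ are not equilibrium prices.

## 4. Applications in Energy Market Modeling

We now turn to the network model of Grübel et al. (2023). The nodes of a finite directed graph are partitioned into consumer nodes $V_-$, producer nodes $V_+$, and inner nodes $V_0$. Each node $u\in V_-\cup V_+$ has a price $\pi_u$. The consumer at $u\in V_-$ and the producer at $u\in V_+$ solve

$$\max_{d_u\ge0}\ \int_0^{d_u}P_u(t)\,\mathrm{d}t-\pi_ud_u\qquad\text{and}\qquad\max_{0\le y_u\le\bar y_u}\ \pi_uy_u-c_u(y_u),$$

respectively. Here, $P_u$ is the inverse demand, $c_u$ the production cost, and $\bar y_u>0$ the capacity.

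We collect these decisions in a vector $w$ of withdrawals, with $w_u=d_u$ on $V_-$ and $w_u=-y_u$ on $V_+$, and set

$$W:=\prod_{u\in V_-}[0,\infty)\times\prod_{u\in V_+}[-\bar y_u,0],\qquad U(w):=\sum_{u\in V_-}\int_0^{w_u}P_u(t)\,\mathrm{d}t-\sum_{u\in V_+}c_u(-w_u).$$

By separability, all consumers and producers play best responses exactly if $w$ solves

$$\max_{w\in W}\quad U(w)-\pi^\top w. \tag{6}$$

The transmission system operator (TSO) chooses a vector $s=(q,x)$ of arc flows $q$ and further, possibly integer, controls $x$ at cost $c^{\mathrm t}(s)$. Let $b(s)$ be the vector of net inflows at the nodes in $V_-\cup V_+$. The feasible set $S$ is given by flow conservation on $V_0$, arbitrary technical constraints $F(s)\ge0$, and the requirement $b(s)\in W$. The latter is Constraints (10b)–(10d) of the original model. The TSO solves

$$\max_{s\in S}\quad\pi^\top b(s)-c^{\mathrm t}(s), \tag{7}$$

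and the market clears if $w=b(s)$. After changing the signs of the objectives, (6) and (7) form a two-player instance of (MEP). Its welfare problem is

$$\max_{w,s}\quad U(w)-c^{\mathrm t}(s)\quad\text{s.t.}\quad w\in W,\quad s\in S,\quad w=b(s). \tag{WFP-E}$$

**Assumption 1.** *Each $P_u$ is continuous and nonincreasing. Each $c_u$ is convex and continuously differentiable.*

This is slightly weaker than the original assumption, which also asks for strictly decreasing $P_u$ and increasing $c_u$ with $c_u(0)=0$. It makes $U$ concave and continuously differentiable on $W$, with one-sided derivatives at the boundary.

**Theorem 4.1.** *Let Assumption 1 hold, let $(w^*,s^*)$ be a global solution of (WFP-E), and put $\hat\pi:=\nabla U(w^*)$, i.e.,*

$$\hat\pi_u=P_u(d_u^*)\ \text{ for }u\in V_-,\qquad\hat\pi_u=c_u'(y_u^*)\ \text{ for }u\in V_+.$$

*Then a market equilibrium exists if and only if $(w^*,s^*,\hat\pi)$ is one.*

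*Proof.* Let $\pi$ be the price vector of some equilibrium. By (3), $w^*$ solves (6) and $s^*$ solves (7) at $\pi$. Fix $s\in S$. The segment from $w^*=b(s^*)$ to $b(s)$ lies in $W$, so the derivative of the objective of (6) at $w^*$ along this segment is nonpositive. This is the first inequality in

$$\hat\pi^\top\big(b(s)-b(s^*)\big)\le\pi^\top\big(b(s)-b(s^*)\big)\le c^{\mathrm t}(s)-c^{\mathrm t}(s^*),$$

and the second is the optimality of $s^*$ at $\pi$. Hence, $s^*$ solves (7) at $\hat\pi$. Moreover, $w^*$ solves (6) at $\hat\pi$, since the objective is concave and its gradient vanishes at $w^*$. Thus, $(w^*,s^*,\hat\pi)$ is an equilibrium. The converse is trivial. □

## 5. Conclusion

Under the assumptions of the critical price theorem, the set of equilibrium prices is either empty or the whole enclosing box. Proving this directly needs neither a dual problem nor the extremal property of the critical price. The choice of a particular point of the box matters only when some players are exempt from the extremality conditions, as in the energy model. In that model, the test works because the critical price is the gradient of the concave function $U$ and every deviation of the TSO stays in the convex set $W$.

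## Appendix A. Existence of Equilibria for Maximization Games

If the players maximize $c_i(y_i)+\pi^\top h_i(y_i)$, replace $(c_i,h_i)$ by $(-c_i,-h_i)$. This gives an instance of (MEP) with the same equilibria and welfare optima. Theorem 3.1 and Proposition 3.3 therefore hold for such games with the inequalities on $h_i$ in (b) and (c) reversed. This yields Corollaries A.1 and A.2 of Grübel et al. (2023).
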